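# Constant-Factor Proper Learning of Polynomial Threshold Functions Is Hard under Gaussian and Uniform Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian inputs and adversarial label noise, a halfspace with error $O(\mathrm{opt})+\epsilon$ can be found in polynomial time. Whether error $O_d(\mathrm{opt})+\epsilon$ is attainable for polynomial threshold functions of degree $d$ has been an open question. We answer it negatively for proper learners, assuming the randomized Exponential Time Hypothesis. Specifically, (i) no constant factor is attainable for any $d\ge2$ under the uniform distribution on the Boolean cube, or for any $d\ge8$ under the Gaussian distribution, and (ii) for $d\ge120$, even the factor $\log^{d/120}(1/\mathrm{opt})$ is unattainable under either distribution. An accompanying learner with factor $O_d(\log^{2d}(1/\mathrm{opt}))$ shows that the exponent in (ii) has the right order. The lower bounds also apply to estimating the optimal error of an explicitly given labeling function.

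## 1 Introduction

Fixing a well-behaved input distribution is the standard way around the hardness of agnostic learning. Without such an assumption, it is NP-hard to find a halfspace whose error is within any constant factor of the optimal error $\mathrm{opt}$ (Arora et al. 1997). Under the Gaussian distribution, a constant factor is attainable in polynomial time (Awasthi, Balcan, and Long 2017; Diakonikolas, Kane, and Stewart 2018).

The next class to consider is that of polynomial threshold functions (PTFs), the signs of polynomials of degree at most $d$. Diakonikolas et al. (2024) reached error $O_{c,d}(\mathrm{opt}^{1-c})$ under the Gaussian distribution for every $c>0$. They asked whether $\widetilde O_d(\mathrm{opt})$ or $O_d(\mathrm{opt})$ is possible.

In this paper, we show that $O_d(\mathrm{opt})$ is impossible for *proper* learners, which must output a PTF of degree at most $d$. A reduction faces three obstacles.

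**The marginal is fixed.** The reduction cannot put all the mass on its own constraints. It must label the whole space, and an unknown optimal solution must fit almost all of these labels.

**The dimension must be small.** A single constraint occupies exponentially small mass, so the learner is allowed time exponential in the dimension. The instance must therefore fit into far fewer dimensions than it has variables.

**Magnitudes move the boundary.** In Gaussian space, the region where a polynomial is negative depends on the sizes of its values as well as their signs. These sizes depend on the unknown solution, whereas the labels cannot.

We resolve these issues as follows.

- We encode a system of $S$ linear inequalities in the linear dependencies among evaluations of degree-$d$ polynomials on a finite set $Z$. The set lies in a cube of dimension $S^{O(1/d)}$. A polynomial vanishing on $Z$ takes care of every other point of the cube.
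- We place a small ball around each negative point of $Z$. The solution determines the size of the gradient on each sphere but, up to negligible error, not its radius.
- We supply the reduction with a polynomial gap by a short hashing construction. This gives the factor $\log^{\Omega(d)}(1/\mathrm{opt})$, which is tight up to the constant in the exponent.

## 2 Related Work

Polynomial regression learns Gaussian PTFs to error $\mathrm{opt}+\epsilon$ in time $n^{\widetilde O(d^2/\epsilon^2)}$ (Kalai et al. 2008; Pesenti, Slot, and Wiedmer 2026). Lower bounds for this additive guarantee hold already for halfspaces (Klivans and Kothari 2014; Diakonikolas, Kane, and Ren 2023), but they do not exclude a constant factor. On the cube, fully polynomial robust learners for halfspaces are recent (Chandrasekaran et al. 2025; see also arXiv:2612.31815). The closest hardness results are those of Diakonikolas et al. (2011) and Bhattacharyya, Ghoshal, and Saket (2018). They concern PTF hypotheses, but their reductions choose the marginal. To our knowledge, no earlier result excludes a constant factor for PTFs under the Gaussian or uniform distribution.

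Our intermediate problem is a variant of minimum monotone satisfying assignment (Alekhnovich et al. 2001; Dinur and Safra 2004). Umans (1999) obtained polynomial gaps when non-monotone gates are allowed, and Marx (2013) used hash families inside monotone circuits. Short lists of Reed–Solomon symbols also underlie the polynomial-factor hardness of the closest vector problem (OpenAI 2026). Ding et al. (2022) encoded linear equations in simplicial complexes, as we do for inequalities.

The accompanying learner uses a rescaling in the style of Forster transforms (Diakonikolas, Kane, and Tzamos 2021) and sampling by random subspaces (Klartag and Regev 2011). It finds nearly vanishing polynomials through a generalized eigenvalue problem with a data-dependent normalization, a technique used by Kera and Hasegawa (2020).

## 3 Preliminaries

The degree $d$ is fixed, and implied constants may depend on it. The marginal $\mu$ is either $N(0,I_n)$ or the uniform distribution on the cube. We identify $\{0,1\}^n$ with $\{\pm1\}^n$ by an affine map and set $\mathrm{sign}(0)=1$. The sum of the absolute coefficients of a polynomial $p$ is written $\|p\|_1$.

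### 3.1 Proper agnostic learning

For a distribution of pairs $(x,y)$ with $x\sim\mu$, let $\mathrm{err}(p)=\Pr[\mathrm{sign}\,p(x)\ne y]$ and $\mathrm{opt}_d=\inf_{\deg p\le d}\mathrm{err}(p)$. We write $\mathrm{opt}_d(f)$ when $y=f(x)$.

**Definition 1 (Proper learner).** A proper learner with ratio $\alpha(\cdot)\ge1$ receives $\eta\in(0,1/4]$ and examples from a distribution with marginal $\mu$ and $\mathrm{opt}_d\le\eta$. With probability at least $2/3$, it outputs $p$ with $\deg p\le d$ and $\mathrm{err}(p)\le\alpha(\eta)\eta$. It is *efficient* if it runs in time $\mathrm{poly}(n,1/\eta)$, where the exponent may depend on $d$.

A guarantee of $C\cdot\mathrm{opt}_d+\epsilon$ gives ratio $C+1$ on taking $\epsilon=\eta$. In the lower bounds, learners are randomized Turing machines that may request any number of bits of a Gaussian coordinate.

By ETH we mean that, for some $c>0$, no randomized algorithm decides 3SAT on $\nu$ variables in time $2^{c\nu}$. It excludes time $2^{o(\nu)}$ even for formulas with $O(\nu)$ clauses (Impagliazzo, Paturi, and Zane 2001).

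### 3.2 Monotone circuits

**Definition 2 (Activation number).** A *circuit* has inputs, AND and OR gates, and one or more outputs. Fan-in and fan-out are at most two, and the predecessors of a gate are distinct. A set $B$ of nodes is *activating* if forcing the nodes of $B$ to be true, with all other inputs false, makes every output true. The least size of such a set is $\mathrm{act}(C)\ge1$.

We use the following result for small degrees only.

**Fact 1 (Moshkovitz and Raz 2010).** For every constant $\delta>0$, a 3SAT instance of size $\nu$ reduces in polynomial time to a Label Cover instance of size $\nu^{1+o(1)}$. The graph is bipartite and biregular, and its degrees and alphabets are bounded in terms of $\delta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.

## 4 Proposed Reduction

All proofs are given in the supplementary material.

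### 4.1 Circuits with a gap

A reduction *has gap $g$* if it maps a formula in polynomial time to a pair $(C,t)$ such that $\mathrm{act}(C)\le t$ for satisfiable formulas and $\mathrm{act}(C)>gt$ for unsatisfiable ones.

**Lemma 1.** For every constant integer $g$, formulas with $\nu$ variables and $O(\nu)$ clauses have a reduction with gap $g$ to circuits of size $\nu^{1+o(1)}$ and depth $O(\log\nu)$.

**Lemma 2.** Formulas with $\nu$ variables have a reduction with gap $\nu$ to circuits of size $O(\nu^{53})$ and depth $O(\log^2\nu)$.

The depth matters because it determines the radius of the balls in Gaussian space.

### 4.2 From circuits to labeled points

Let $C$ have size $S$ and depth $H$. In this subsection, either

$$d=2,\quad m=2,\quad\kappa=2/3,\qquad\text{or}\qquad d\ge8\text{ is even},\quad m=d/2-2,\quad\kappa=1/m.$$

**Step 1: Generate linear inequalities.** Give each node $v$ two real variables $u_v,r_v$ and the following inequalities.

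- An input has $u_v<r_v$.
- An OR gate with predecessors $a,b$ has $u_v<u_a+u_b$ and $r_v>r_a+r_b$.
- An AND gate, or a gate of fan-in one, has $u_v<u_a$ and $r_v>r_a$ for each predecessor $a$.
- An output additionally has $u_v>r_v$.

Each inequality involves two or three distinct variables, and each variable occurs $O(1)$ times.

**Step 2: Replace inequalities by boxes.** We create vertices divided into $d+1$ parts. A *box* is a product $\prod_{j=1}^{d+1}\{a_j,b_j\}$, where $a_j\ne b_j$ lie in part $j$. Its elements are called *facets* and are identified with the corners of $\{0,1\}^{d+1}$.

- Each variable receives $d+1$ new vertices, which form its facet.
- Each inequality receives $2(d+1)$ new vertices, which form a box called its *junction*. A variable that is alone on one side is assigned the corner $0$. The one or two variables on the other side are assigned $e_1$ and, if needed, $e_2$. The assigned corners are *ports*.
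- Each port is joined to the facet of its variable by a *wire*, the box that has these two facets as opposite corners.

Let $Z$ be the union of all junctions and wires. Ports and variable facets are *shared*. Every other facet is *private* and lies in exactly one of these boxes. A *face* is a subtuple of a facet of $Z$, an *$m$-face* has $m$ vertices, and a *ridge* has $d$ vertices.

In a junction, ports on the larger side of the inequality are *upper* and the others are *lower*. In a wire, the variable facet takes the status that the port has in its junction, and the port takes the opposite status.

Since $d+1$ is odd, upper and lower facets have opposite parity in every box. Let $\chi$ be the $\pm1$ parity function of the box that equals $+1$ on its upper facets. Label shared facets by $y=+1$ and private facets by $y=-\chi$. Write $Z^-$ for the set of facets labeled $-1$. Every box contains such a facet.

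**Step 3: Fold the boxes into a small cube.** Color the vertices with $k$ colors and put $n=(d+1)k$. Map a facet to the point $x\in\{0,1\}^n$ with $x_{j,c}=1$ exactly when its vertex in part $j$ has color $c$. For a face $F$, let $x^F$ be the product of the coordinates corresponding to its vertices.

**Lemma 3.** A coloring with $k=O(S^\kappa)$ and the following properties can be found in expected polynomial time.

1. For every face $F$ with at least $m$ vertices and every $z\in Z$, we have $x^F(z)=1$ if and only if $F\subseteq z$.
2. Some $p_0$ with $\deg p_0\le d$ and $\|p_0\|_1\le S^{O(1)}$ vanishes on $Z$ and is at least $1$ on the rest of the cube.

By the first property, distinct facets give distinct points, so we regard $Z$ as a subset of the cube. Each box is an affine image of $\{0,1\}^{d+1}$. Hence every $p$ of degree at most $d$ satisfies $\sum\chi(z)p(z)=0$ on it, that is,

$$\sum_{z\text{ upper}}p(z)-\sum_{z\text{ lower}}p(z)=\sum_{z\text{ private}}y(z)p(z).\tag{1}$$

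**Lemma 4.** Every polynomial of degree at most $d$ misclassifies at least $\mathrm{act}(C)$ points of $Z$.

**Lemma 5.** There are polynomials $q,\lambda$ and a set $E\subseteq Z^-$ with $|E|\le2\,\mathrm{act}(C)$ such that:

- $\deg q\le d$, $\deg\lambda\le2m$, and $\|q\|_1,\|\lambda\|_1\le(S2^H)^{O(1)}$;
- $\lambda\ge1$ on $\mathbb R^n$, and $q\ge1$ on $\{0,1\}^n\setminus Z^-$;
- $q=-\lambda$ on $Z^-\setminus E$, and $q\ge-\lambda$ on $E$.

### 4.3 From labeled points to a fixed marginal

On the cube, let $f=-1$ exactly on $Z^-$. In Gaussian space, let $f=-1$ exactly on the open balls of a small radius $\rho$ around $Z^-$. To fit these balls we use

$$p=\lambda\psi+\rho^2q,\qquad\psi(x)=\sum_i x_i^2(1-x_i)^2.\tag{2}$$

Near $z\in Z^-\setminus E$, this polynomial is close to $\lambda(z)(\|x-z\|^2-\rho^2)$. The unknown magnitude $\lambda(z)$ factors out of the sign.

**Proposition 1.** Let $d$ be as in Section 4.2, with $d\ge8$ in the Gaussian case. For a suitable $\rho$ computed from $C$,

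$$\tfrac12\,\omega\,\mathrm{act}(C)\le\mathrm{opt}_d(f)\le3\,\omega\,\mathrm{act}(C),$$

where $\omega$ is the mass of one point or one ball. Moreover, $\log(1/\omega)=O(S^\kappa(H+\log S))$.

The remaining degrees are reached by adding coordinates.

**Lemma 6.** Let $f'(x,s)=f(x)\,\mathrm{sign}(s)$, where $s$ is a new Gaussian or $\pm1$ coordinate. For every $d$,

$$\tfrac12\mathrm{opt}_d(f)\le\mathrm{opt}_{d+1}(f')\le\mathrm{opt}_d(f).$$

## 5 Results

### 5.1 Lower bounds

**Theorem 1.** Assume ETH. No efficient proper learner has constant ratio for any $d\ge2$ on the cube, or for any $d\ge8$ under the Gaussian distribution.

**Theorem 2.** Assume ETH and let $d\ge120$. Under either marginal, no proper learner with ratio $\log^{d/120}(1/\eta)$ runs in time

$$\mathrm{poly}(n)\cdot\exp\big(O(\log^{d/120}(1/\eta))\big).$$

In particular, no such learner is efficient.

**Remark.** The reduction describes $f$ explicitly, so membership queries do not help. It also shows that estimating $\mathrm{opt}_d(f)$ within these ratios is equally hard, a statement that involves no output hypothesis. Since strong contamination can simulate label noise, the theorems apply to proper learners in that model as well.

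### 5.2 Tightness of the exponent

**Theorem 3.** For every $d\ge1$ and either marginal, there is an efficient proper learner with ratio $O(\log^{2d}(1/\eta))$.

Thus, under ETH and for $d\ge120$, the best ratio of an efficient proper learner is $\log^{\Theta(d)}(1/\eta)$.

## 6 Conclusion

Constant-factor proper agnostic learning does not extend from Gaussian halfspaces to PTFs of arbitrary fixed degree. For large $d$, the necessary loss is a power of $\log(1/\mathrm{opt})$ whose exponent is linear in $d$. Our lower bounds do not cover improper learners, which can memorize the hard instances. They also leave out $d=1$ on the cube and $2\le d\le7$ under the Gaussian distribution.

## Supplementary Material

### A Proof of Lemmas 1 and 2

Both proofs combine monotone circuits $C_1,C_2,\dots$ that share only their inputs. We replace large fan-in by balanced trees and large fan-out by balanced trees of copy gates. The resulting size is linear in the number of wires.

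Suppose that $B$ is activating. Replace each node of $B$ in the copy tree of an input by that input. By monotonicity:

$(*)$ Some set of at most $|B|$ inputs satisfies every $C_i$ that has no gate in $B$.

**Proof of Lemma 1.** Apply Fact 1 with $\delta<1/(128g^2)$. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. The new graph is regular and larger by a constant factor. Choosing a random copy of each vertex shows that soundness is preserved. Let it have $t$ vertices and $e\ge t/2$ edges.

Create an input $X(v,a)$ for each vertex $v$ and label $a$. For each edge $vw$, create $8g$ copies of the circuit $\bigvee X(v,a)\wedge X(w,b)$, where $(a,b)$ ranges over the pairs satisfying the edge. A perfect labeling gives $\mathrm{act}(C)\le t$.

Suppose that $|B|\le gt$. At most $t/8\le e/4$ edges have a gate of $B$ in every copy. The inputs from $(*)$ give more than $8g$ labels to at most $t/8$ vertices, and these touch at most $e/4$ edges. Choosing a random listed label at each vertex therefore satisfies an expected fraction of at least $1/(128g^2)>\delta$ of the edges. Hence the formula is satisfiable. ∎

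**Proof of Lemma 2.** Pad $\nu\ge2$ to a power of two. Put $L=2\nu^2$, take a prime $Q\in[8\nu^5,16\nu^5]$, and put $t=\nu Q$. For $s\in\mathbb F_Q^\nu$ and $x\in\{0,1\}^I$ with $I\subseteq[\nu]$, write $s(x)=\sum_{i\in I}s_ix_i$.

Let $\mathcal H=\{(1,\beta,\dots,\beta^{\nu-1}):\beta\in\mathbb F_Q\}$. Two distinct strings on $I$ collide under fewer than $\nu$ members of $\mathcal H$. For a clause $\varphi$, let $s_\varphi$ have entries $1,2,4$ at its variables and zero elsewhere. The value $s_\varphi(x)$ determines whether a full assignment $x$ satisfies $\varphi$. Let $\mathcal V$ consist of $\mathcal H$ and all $s_\varphi$, so that $|\mathcal V|=O(Q)$.

*Construction.* For each dyadic interval $I$, all $s,s'\in\mathcal V$, and all $a,a'\in\mathbb F_Q$, we define a gate $G_I(s,a;s',a')$. If $|I|=1$, it is the constant stating whether some bit $x$ has $s(x)=a$ and $s'(x)=a'$. Otherwise, let $I_0,I_1$ be the halves of $I$. Introduce inputs $X(I,h,c_0,c_1)$ for $h\in\mathcal H$ and $c_0,c_1\in\mathbb F_Q$, and set

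$$G_I(s,a;s',a')=\bigwedge_{h\in\mathcal H}\ \bigvee_{\substack{c_0,c_1\\a_0+a_1=a\\a_0'+a_1'=a'}}\Big[X(I,h,c_0,c_1)\wedge\bigwedge_{j=0,1}\big(G_{I_j}(h,c_j;s,a_j)\wedge G_{I_j}(h,c_j;s',a_j')\big)\Big].$$

The output is

$$\bigwedge_{h\in\mathcal H}\ \bigvee_{c}\ \bigwedge_{\varphi}\ \bigvee_{a\text{ satisfying }\varphi}G_{[\nu]}(h,c;s_\varphi,a).$$

There are $O(\nu Q^9)=O(\nu^{46})$ wires and $O(\log\nu)$ layers.

*Completeness.* Given a satisfying assignment $x$, make the inputs $X(I,h,h(x_{I_0}),h(x_{I_1}))$ true. There are at most $t$ of them. By induction, every $G_I(s,s(x_I);s',s'(x_I))$ is true, and so is the output.

*Soundness.* Suppose that at most $\nu t=LQ/2$ true inputs make the output true. We construct lists $\mathcal L_I\subseteq\{0,1\}^I$ of size at most $L$ with the following property: whenever $G_I(s,a;s',a')$ is true, some $x\in\mathcal L_I$ has $s(x)=a$ and $s'(x)=a'$.

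For $|I|=1$, take both bits. For larger $I$, at least $Q/2$ choices of $h$ have at most $L$ true inputs $X(I,h,\cdot,\cdot)$. Fewer than $L^2\nu\le Q/2$ choices fail to be injective on $\mathcal L_{I_0}$ or on $\mathcal L_{I_1}$. Fix an $h$ with at most $L$ true inputs that is injective on both lists, and let

$$\mathcal L_I=\{x_0x_1:\ x_j\in\mathcal L_{I_j},\ X(I,h,h(x_0),h(x_1))\text{ is true}\}.$$

Injectivity gives $|\mathcal L_I|\le L$. If $G_I(s,a;s',a')$ is true, take a true term for this $h$. In each half, its two gates are witnessed by listed strings with the same hash $c_j$, and hence by one string $x_j$. Then $x_0x_1\in\mathcal L_I$ is the required witness.

Finally, take $h$ injective on $\mathcal L_{[\nu]}$ in the output gate. All clauses are then witnessed by one string, so the formula is satisfiable.

*Final circuit.* Remove the constants by propagation. If the output becomes constant, it is false, since it is false when all inputs are. In that case the formula is unsatisfiable, and we return $\nu+1$ isolated outputs with $t=1$. Otherwise, combine $\nu t+1=O(\nu^7)$ copies of the circuit. A set of at most $\nu t$ nodes misses one copy, so $(*)$ gives the gap. The size is $O(\nu^{53})$ and the depth is $O(\log^2\nu)$. ∎

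### B Proof of Lemma 3

Call two vertices adjacent if they lie in a common facet. This graph has $O(S)$ vertices and degree $O(1)$.

Every clique of size $d+1$ is a facet of $Z$. Indeed, vertices of different variables are never adjacent, and neither are vertices of different junctions. A clique within one variable or one junction is a facet. If it meets both a variable and a junction, its junction vertices lie in the unique port of that variable, so it is a facet of their wire.

Color the vertices independently and uniformly. The bad events are as follows.

- (a) Two distinct vertices at distance at most three have the same color.
- (b) Two disjoint $m$-faces on the same parts have the same colors.
- (c) For $d=2$ only: there are edges $ab,\ b'c,\ c'a'$ such that the pairs $(a,a')$, $(b,b')$, $(c,c')$ lie in parts $1,2,3$, at most one pair consists of equal vertices, and each pair is monochromatic.

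The events involving a given vertex have total probability $O(1/k)$, $O(S/k^m)$, and $O(S/k^2+S^2/k^3)$, respectively. Each event involves $O(1)$ vertices. For $k$ a large multiple of $S^\kappa$, the events sharing a vertex with any given event thus have total probability at most $1/4$. The algorithmic local lemma (Moser and Tardos 2010), with weights twice the probabilities, finds a coloring that avoids all of them.

For property 1, suppose that $x^F(z)=1$. Each $m$-face in $F$ has the same colors as the corresponding face of $z$. The two share a vertex by (b), and so they are equal by (a). Hence $F\subseteq z$. The converse is immediate.

For property 2, let $p_0$ be $\sum_j(\sum_cx_{j,c}-1)^2$ plus all monomials that use one coordinate from each of $d$ parts and are not of the form $x^F$ for a ridge $F$. On the cube, $p_0$ takes nonnegative integer values, and it vanishes on $Z$.

A zero of $p_0$ on the cube selects one color in each part, and every $d$ of these colors come from a ridge. If $d\ge8$, two such ridges have $d-1\ge m$ parts in common and agree there by property 1. If $d=2$, (c) forces at least two of the three pairs to consist of equal vertices, and (a) forces the third. In both cases the ridges form a clique of size $d+1$, so the zero lies in $Z$. ∎

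### C Proof of Lemmas 4 and 5

**Proof of Lemma 4.** Give each variable the value of $p$ at its facet. If all private facets of a box are classified correctly, the right side of (1) is positive, because one of them has label $-1$. If this holds for a junction and all its wires, adding their identities cancels the ports and gives the corresponding inequality of Step 1. Thus the number of violated inequalities is at most the number of mistakes.

Let $B$ be the set of nodes that own a violated inequality, and evaluate $C$ with $B$ forced. We claim that every false node has $u_v<r_v$. This is immediate for inputs. By induction, a false OR gate has
$$u_v<u_a+u_b<r_a+r_b<r_v.$$
Any other false gate has a false predecessor $a$, so $u_v<u_a<r_a<r_v$.

An output outside $B$ has $u_v>r_v$ and is therefore true. Hence $B$ is activating. ∎

**Proof of Lemma 5.** Evaluate $C$ with a minimum activating set $B$ forced. Let $\ell(v)\le H$ be the length of the longest path from an input to $v$. Set

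$$r_v=2^{H+2}4^{\ell(v)},\qquad u_v=2^{H+1-\ell(v)}\cdot\begin{cases}2^{3H+2}&v\text{ true},\\1&v\text{ false}.\end{cases}$$

All values lie in $[2,2^{4H+3}]$. Call an inequality *good* if the side required to be larger is at least twice the other side. All output inequalities and all inequalities between $r$-variables are good, as are all inequalities of nodes outside $B$. So at most $2|B|$ inequalities are not good.

*Values on $Z$.* The *leading edge* of a facet consists of its first two vertices. Distinct shared facets have distinct leading edges. We define $\lambda$ on leading edges and let each facet inherit the value.

A variable with value $w$ receives $\lambda=w$. Its port receives $4w/5$ if the port is upper in its junction, and $5w/4$ otherwise. The remaining leading edges are *free*. Every box has a free edge, and each free edge belongs to only one box. Initially, give all free edges the value $1$.

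Set $q=2^{d+4}\lambda$ on shared facets and $q=y\lambda$ on private ones.

Consider a wire or the junction of a good inequality, and let $U$ be the sum of $\lambda$ over its upper facets. The sum over its lower facets is at most $4U/5$, and $\lambda\le U$ throughout the box. For the values $q$, the left side of (1) is therefore at least $2^{d+4}U/5$. This exceeds the right side, which is at most $2^{d+1}U$.

In every box where the left side is at least the right side, raise the values of the free edges until (1) holds. At most $2|B|$ boxes remain. In each of them, choose a facet of $Z^-$, put it in $E$, and increase $q$ there until (1) holds. Now (1) holds in every box, all values are $O(2^{4H})$, and $q$ and $\lambda$ are related on $Z$ as claimed.

*Interpolation of $\lambda$.* Take
$$\lambda(x)=1+\sum_F(\lambda_F-1)(x^F)^2,$$
where $F$ ranges over the $m$-faces on the first $m$ parts and $\lambda_F\ge1$ is the value of the leading edge of $F$. By Lemma 3, this polynomial has the prescribed values on $Z$.

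*Interpolation of $q$.* For each shared facet $z$, take the term $q(z)x^F$, where $F$ omits the last vertex of $z$. This ridge contains the leading edge of $z$, so it lies in no other shared facet. After subtracting these terms, the residual values vanish on shared facets and still satisfy (1).

In a box, join two private facets if they differ in one part. This graph is connected. For a wire, it is a cube of dimension at least three with two corners removed. For a junction, every private facet lies in or next to the half-cube whose third coordinate is $1$, and that half-cube contains no port.

The ridge between two joined facets lies in no other facet of $Z$. Indeed, in a junction it is contained in no port, and hence in no wire. In a wire it contains both a variable vertex and a junction vertex, which identify the wire.

The monomial of this ridge therefore changes exactly two values on $Z$, by equal amounts, at facets with opposite $\chi$. Use these monomials to eliminate the residual along a spanning tree, leaf by leaf. The last value vanishes by (1). All coefficients are $O(2^{4H})$.

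Finally, add $(1+\|q\|_1)p_0$ to the polynomial $q$ just obtained. This preserves its values on $Z$ and makes it at least $1$ on the rest of the cube. ∎

### D Proof of Proposition 1 and Lemma 6

**Proof of Proposition 1.** On the cube, $\omega=2^{-n}$, and the claim follows from Lemmas 4 and 5.

In Gaussian space, choose $\Gamma=(S2^H)^{O(1)}$ larger than $n$, $|Z|$, the coefficient bound of Lemma 5, and a sufficiently large constant. Put $\rho=\Gamma^{-4d}$. All points of $Z$ have norm $\sqrt{d+1}$. Their $\rho$-balls are therefore disjoint sets of equal mass $\omega$, with $\log(1/\omega)=O(n\log\Gamma)$. Within distance $2\rho$ of $Z$, the density varies by a factor of at most two.

*Lower bound.* For every offset $w$ with $\|w\|<\rho$ and every $z\in Z$, we have $f(z+w)=y(z)$. Given $p$ of degree at most $d$, apply Lemma 4 to $p(\cdot+w)$ and integrate over $w$. This gives $\mathrm{err}(p)\ge\omega\,\mathrm{act}(C)/2$.

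*Upper bound.* Take $p$ from (2). Its degree is at most $\max(2m+4,d)=d$. The region $\|x\|_\infty>\Gamma$ has mass at most $2ne^{-\Gamma^2/2}\le\omega/2$.

Outside this region, $|q|\le\Gamma^{d+1}$. If $z$ is the cube vertex nearest to $x$, then $\psi(x)\ge\|x-z\|^2/4$. Hence $p(x)>0$ and $f(x)=1$ whenever $\|x-z\|>\sqrt\rho$.

If $\|x-z\|\le\sqrt\rho$, each monomial of degree at most $d$ differs from its value at $z$ by at most $2d\sqrt\rho$. Also $\psi(x)=(1\pm3\sqrt\rho)\|x-z\|^2$. Therefore

$$q(x)=q(z)\pm\Gamma^{-10},\qquad\lambda(x)\psi(x)=(1\pm2\Gamma^{-10})\,\lambda(z)\|x-z\|^2.$$

There are three cases.

- If $z\notin Z^-$, then $q(x)>0$, so $p(x)>0$ and $x$ is classified correctly.
- If $z\in Z^-\setminus E$, then $q(z)=-\lambda(z)$. Mistakes occur only in the shell $\|x-z\|=(1\pm\Gamma^{-9})\rho$.
- If $z\in E$, then $q(z)\ge-\lambda(z)$. Mistakes occur only in that shell or in the $\rho$-ball.

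The shells have total mass at most $6n|Z|\Gamma^{-9}\omega\le\omega/2$. Thus $\mathrm{err}(p)\le(|E|+1)\omega\le3\omega\,\mathrm{act}(C)$. ∎

**Proof of Lemma 6.** Every PTF has a representing polynomial $p$ that is nonzero almost everywhere. Then $s\,p(x)$ has the same error on $f'$ as $p$ has on $f$.

Conversely, let $p'$ have degree at most $d+1$. For fixed $s>0$, the polynomial $p'(x,s)-p'(x,-s)$ has degree at most $d$ in $x$. It classifies $x$ correctly whenever $p'$ classifies both $(x,s)$ and $(x,-s)$ correctly. Its error, averaged over $s$, is at most $2\,\mathrm{err}(p')$. ∎

### E Proof of Theorems 1 and 2

Take $(C,t)$ from a reduction with gap $g$. Apply Proposition 1 at a degree $d_0\le d$, and then apply Lemma 6 a total of $d-d_0$ times. Compute a rational $\eta\in[3t\omega,4t\omega]$.

The resulting labeling function is explicit, so we can generate examples from it. If the formula is satisfiable, then $\mathrm{opt}_d\le\eta$. Otherwise, $\mathrm{opt}_d\ge2^{-d-2}g\eta$.

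Suppose that $g\ge2^{d+4}\alpha(\eta)$. Run the learner up to its time bound and test its output on $O(1/\eta)$ fresh examples. Accept if the output is a polynomial of degree at most $d$ with empirical error at most $2\alpha(\eta)\eta$. In the satisfiable case, the learner reaches error $\alpha(\eta)\eta$ with probability at least $2/3$. In the other case, every admissible output has error at least $4\alpha(\eta)\eta$. By Chernoff bounds, a constant number of repetitions decides satisfiability with bounded error.

For Theorem 1, use Lemma 1 with a sufficiently large constant $g$. Take $d_0=2$ on the cube and $d_0=8$ in Gaussian space. Then $n$ and $\log(1/\eta)$ are at most $\nu^{2/3+o(1)}$. The total time is $2^{o(\nu)}$, contradicting ETH.

For Theorem 2, use Lemma 2 and the largest even $d_0\le d$. Then $m\ge(d-5)/2$, and

$$\log(1/\eta)=O\big(\nu^{106/(d-5)}\log^2\nu\big).$$

For $d\ge120$ we have $106d/(120(d-5))<0.93$. Hence

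$$\log(1/\eta)\le\log^{d/120}(1/\eta)=O(\nu^{0.93}).$$

The gap $g=\nu$ therefore suffices for large $\nu$, and the total time is again $2^{o(\nu)}$. ∎

### F Proof of Theorem 3

Increasing $\eta$ by a factor of at most two, assume that $1/\eta$ is an integer. Let $\Phi(x)\in\mathbb R^N$ list the monomials of degree at most $d$, and identify polynomials with their coefficient vectors. Put
$$K=\lceil5\ln^2(1/\eta)\rceil,\qquad R=1+\sum_{i\le d}\binom Ki.$$

**Probes.** A *probe* consists of the $1/\eta$ points $G\zeta_i$, where the $\zeta_i\in\{\pm1\}^K$ are independent and uniform and $G$ is a random $n\times K$ matrix. In the Gaussian case, $G$ has independent $N(0,1/K)$ entries. On the cube, its rows are independent uniformly signed coordinate vectors. Each point has law $\mu$, and the feature vectors of a probe span at most $R-1$ dimensions.

We claim that a probe meets any set of mass $a$ with probability at least $\frac14\min(1,a/\eta)$. Given $\zeta_i$ and $\zeta_j$, the two points are $\theta$-correlated with $\theta=\langle\zeta_i,\zeta_j\rangle/K$. By two-function hypercontractivity (O'Donnell 2014), both lie in the set with probability at most $a^{2/(1+|\theta|)}$. With $b=\max(a,\eta)$,

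$$a^{2/(1+|\theta|)}\le ab\,\eta^{-2|\theta|},\qquad\mathbb E\,\eta^{-2|\theta|}\le2e^{2\ln^2(1/\eta)/K}\le3.$$

The number $Y$ of hits thus has $\mathbb EY=a/\eta$ and $\mathbb EY^2\le4ab/\eta^2$. The claim follows from $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$.

**The normalization matrix.** Draw $J=\mathrm{poly}(N/\eta)$ examples and $J$ probes, with $\eta J$ an integer. Let $V_j$ be the feature span of probe $j$, with weight $\pi_j=1/J$. Add $V_0=\mathbb R^N$ with weight $\pi_0=1/N$. Then $\sum_j\pi_j\dim V_j\le R$.

Let the columns of $P_j$ be an orthonormal basis of $V_j$. For $A\succeq I$, define

$$\sigma(x)^2=\Phi(x)^\top A\Phi(x),\qquad W_j=P_j(P_j^\top AP_j)^{-1}P_j^\top,\qquad W=\sum_j\pi_jW_j.$$

By Cauchy–Schwarz, $q(x)^2/\sigma(x)^2\le q^\top W_jq$ whenever $\Phi(x)\in V_j$.

The sets $\{q^2>\tau\sigma^2\}$ have VC dimension at most $N^2$. The events that a probe meets such a set have VC dimension $\mathrm{poly}(N/\eta)$. With probability $0.99$, all their empirical frequencies are accurate to $\eta/(2N)$. Writing $\widehat\mu$ for the empirical measure of the examples, the claim above then gives

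$$\min\Big(1,\frac{\widehat\mu\{q^2>\tau\sigma^2\}}\eta\Big)\le4\sum_j\pi_j\mathbf 1[q^\top W_jq>\tau].$$

The term $j=0$ absorbs the sampling error whenever the set is nonempty. Integrating over $\tau\ge0$ bounds the average of the $\eta J$ largest values, and hence of the $\ell=2\eta J$ largest. For all $q$ and $A$,

$$\text{the }\ell\text{ largest values of }q(x_i)^2/\sigma(x_i)^2\text{ have average at most }4q^\top Wq.\tag{3}$$

With probability $0.98$, some unit vector $p^*$ makes at most $\ell$ mistakes and has $|p^*(x_i)|\ge2\gamma\|\Phi(x_i)\|$ for all $i$, where $\log(1/\gamma)=\mathrm{poly}(N,\log J)$. To see this, take a PTF of error at most $1.5\eta$. On the cube, the margin follows from Cramer's rule. In Gaussian space, it follows from a union bound and the inequality $\Pr[|p|\le\tau\|p\|_{L^2}]=O(\tau^{1/d})$ of Carbery and Wright (2001), since the coefficient and $L^2$ norms agree up to $\mathrm{poly}(N)$.

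Call $q$ a *target* if $\|q-p^*\|\le\gamma/2$. A target makes at most $\ell$ mistakes and satisfies $|q(x_i)|\ge\gamma\|q\|\|\Phi(x_i)\|$.

**Choosing $A$.** Given a nonempty set $T$ of examples, let
$$M=\mathrm{avg}_T\,\Phi\Phi^\top/\sigma^2,\qquad D=R(2M+\gamma^4I).$$
Start from $A=I$. While some $q$ has $q^\top Wq>3q^\top Dq$, scale it so that $\max_jq^\top W_jq=1$ and add $qq^\top$ to $A$. Consider the potential

$$\sum_j\pi_j\ln\det(P_j^\top AP_j)-2R\,\mathrm{avg}_T\ln\frac{\sigma^2}{\|\Phi\|^2}-R\gamma^4\,\mathrm{tr}(A-I).$$

It starts at zero. An update raises the first term by $\sum_j\pi_j\ln(1+q^\top W_jq)\ge(\ln2)\,q^\top Wq$ and costs at most $q^\top Dq$ in the other two. The net gain is at least $\min_j\pi_j/3$.

With $\tau=\mathrm{tr}(A-I)$, the first and third terms sum to at most $R\ln(1+\tau)-R\gamma^4\tau\le4R\ln(1/\gamma)$. The second term is nonpositive, so the loop ends after polynomially many updates.

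Since the potential stays nonnegative, $\mathrm{avg}_T\ln(\sigma^2/\|\Phi\|^2)\le2\ln(1/\gamma)$. By Jensen's inequality, every target has $q^\top Mq\ge\gamma^4\|q\|^2$. At termination, every target therefore satisfies

$$q^\top Wq\le9R\,q^\top Mq.\tag{4}$$

**The learner.** Run the ellipsoid method from the ball of radius two. Let $T$ be the set of mistakes of the current center $p$. If $|T|\le108R\ell$, output $p$. Otherwise, compute $A$ for $T$ and cut with the linear functional

$$\Lambda(q)=\sum_{i\in T}y_i\,q(x_i)/\sigma(x_i).$$

We have $\Lambda(p)\le0$. Scale a target $q$ so that $q^\top Wq=1$, and write $w_i=q(x_i)/\sigma(x_i)$. By (4), $\sum_Tw_i^2\ge|T|/(9R)$. By (3), the $\ell$ largest terms contribute at most $4\ell$, and all others have $|w_i|\le2$. Hence
$$\sum_T|w_i|\ge|T|/(18R)-2\ell.$$
Again by (3), the mistakes of $q$ contribute at most $2\ell$ to this sum. It follows that $\Lambda(q)\ge|T|/(18R)-6\ell>0$.

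No cut removes a target, so the method stops within $O(N^2\log(1/\gamma))$ steps. By uniform convergence, its output has error at most $217R\eta=O(\eta\log^{2d}(1/\eta))$ with probability at least $2/3$.

Throughout, $\log\|A\|$ is polynomially bounded, and the potential argument has constant-factor slack. The examples and updates can therefore be rounded to a fixed polynomial number of bits, which changes only the constants. ∎
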